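# Robust at a Price: The Copy Cost of Defending Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier that withstands changes to the pixels of an image can be protected from general perturbations of the encoded state by first projecting that state onto the data manifold. We study how many copies of the state such protection requires, for the standard encoding of $n$ pixels in $n$ real qubit states. For preprocessing that is independent of the classifier, we find a sharp threshold, which coincides with the cost of tomography. Suppose the classifiers to be protected tolerate pixel changes of trace norm $r$, and the attack is sufficiently small. With slightly more than $n/[-4\ln(1-r^2/4)]$ copies, the worst-case loss of confidence vanishes for large $n$. With slightly fewer, no channel reduces it below a constant multiple of the attack size. We then show that redesigning the classifier does not always avoid a polynomial cost. For every fixed $\epsilon\in(0,1]$ we construct images that are classified from $O(1/\epsilon^2)$ copies, robustly against every pixel change of trace norm at most $1$. Yet one fixed layer of single-qubit phase gates, which moves each of these states by at most $\epsilon$, defeats every classifier that uses $o(n^{1/4})$ copies.

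## I. Introduction

A quantum machine learning model that classifies encoded images faces two kinds of adversary. The first alters the pixels, so the model still receives a valid encoded image. The second alters the quantum state in transit and can move it off the data manifold. For Haar-random inputs, concentration of measure makes classifiers extremely vulnerable [1]. Liao, Convy, Huggins and Whaley [2] argued that this conclusion does not carry over to encoded data generated smoothly from a Gaussian latent space.

Reference [2] also relates the two adversaries. If the received state is replaced by the nearest state on the data manifold, an in-distribution robustness $\varepsilon_{in}$ becomes an unconstrained robustness of at least $\varepsilon_{in}/2$, by an argument of [3]. As a feasible substitute, Theorem 3 of [2] fits an image to single-qubit tomography data and guarantees a robustness of order $\varepsilon_{in}^2/n$. Both statements explicitly leave the number of copies out of account.

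Tomography of an $n$-pixel image consumes on the order of $n$ copies, even if the classifier itself needs only a few. There is reason to hope for a cheaper defense, since states can be purified coherently, and tested for closeness to product states, with a number of copies independent of $n$ [4–7].

In this paper we prove two limits on such improvements for the qubit encoding of [2]. The first concerns defenses that, like the one in [2], preprocess the state without reference to the classifier. For small attacks, we show that they need as many copies as tomography, including the leading constant, if they are to reduce the loss of confidence by more than a constant factor. The second limit makes no assumption on the form of the defense. We construct a task for which robustness against all pixel attacks of constant size costs $O(1)$ copies, while robustness against arbitrarily small, fixed-size attacks on the state costs $\Omega(n^{1/4})$. Both lower bounds use only pure, unentangled adversarial examples, and both exploit the fact that the encoded amplitudes are real.

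Section II fixes the setting and reviews earlier work. Section III treats classifier-independent defenses, and Section IV presents the construction. Section V summarizes the bounds. All proofs are in the appendices.

## II. Background

### A. Quantum Data Encoding

A pixel $u_j\in[0,1]$ is encoded in [2] as $\cos(\pi u_j/2)|0\rangle+\sin(\pi u_j/2)|1\rangle$. We rotate the basis so that mid-gray is $|0\rangle$. An image then becomes the pure state $\rho(x)$ with vector

$$\bigotimes_{j=1}^n\big(\cos x_j|0\rangle+\sin x_j|1\rangle\big),\qquad x_j=\tfrac{\pi}{2}\big(u_j-\tfrac12\big)\in\big[-\tfrac\pi4,\tfrac\pi4\big].$$

Let $\mathcal S$ be the set of all these states. Distances between states are measured in the trace norm, whose largest value is $2$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Define

$$\lambda(r)=-\ln(1-r^2/4),\qquad 0<r<2.$$

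We have $\|\rho(x)-\rho(x')\|_1^2=4\big(1-\prod_j\cos^2(x_j-x_j')\big)$, and $1-t^2\le\cos^2t\le e^{-t^2}$ for $|t|\le\pi/2$. Hence

$$\|\rho(x)-\rho(x')\|_1\le2|x-x'|,\qquad \|\rho(x)-\rho(x')\|_1\le r\ \Rightarrow\ |x-x'|^2\le\lambda(r).\tag{1}$$

### B. Quantum Adversarial Attacks and Defenses

An attack of size $\epsilon$ replaces every copy of $\rho\in\mathcal S$ by a state $\sigma$ with $\|\sigma-\rho\|_1\le\epsilon$. It is a *pixel attack* if $\sigma\in\mathcal S$, and *unconstrained* if $\sigma$ is arbitrary. Robustness against pixel attacks implies in-distribution robustness for every image generator.

An $M$-copy classifier is a POVM on $\sigma^{\otimes M}$ whose outcomes are labels. For a single-copy POVM element $E$, the number $\operatorname{tr}(E\sigma)$ is the *confidence* in the corresponding label. The classifiers of [2] predict from these confidences.

**Definition 1.** An $M$-copy *defense* is a channel $\Lambda$ from $M$ registers of $n$ qubits to one such register. Its *confidence loss* is

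$$\delta_\Lambda(\epsilon,r)=\sup_{E,\rho,\sigma}\Big[\min_{\rho'\in\mathcal S,\ \|\rho'-\rho\|_1\le r}\operatorname{tr}(E\rho')-\operatorname{tr}\big(E\,\Lambda(\sigma^{\otimes M})\big)\Big],$$

where the supremum is over $0\le E\le I$, $\rho\in\mathcal S$ and $\|\sigma-\rho\|_1\le\epsilon$.

In words, any confidence that survives all pixel attacks of size $r$ also survives unconstrained attacks of size $\epsilon$ after the defense, up to the loss. Passing on one copy unchanged has loss at most $\epsilon/2$. The ideal projection onto $\mathcal S$ has loss zero when $r\ge2\epsilon$. The definition gives the defense considerable freedom, since it may output any mixture of images within distance $r$, and $r$ may be far larger than $\epsilon$.

### C. Related Work

Robustness guarantees for quantum classifiers under attacks on the classical input were developed in [8]. Finding a product state close to an unknown state, which [2] regarded as having no apparent tractable solution, has since been studied in [9, 10, 7]. In particular, Ref. [10] recovers a pure product state to accuracy $O(\epsilon\sqrt{\log(1/\epsilon)})+\zeta$ from $\tilde O(n/\zeta^2)$ copies of an $\epsilon$-perturbation. This removes the factor $1/n$ from the robustness guarantee of [2].

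These algorithms output a classical description. Lower bounds for doing so do not constrain defenses with quantum output, which can be exponentially cheaper in related problems [5].

No single-copy channel fixes all real states while producing only real outputs; see, e.g., [11]. Phase conjugation is known to add as much noise as measurement does [12, 13]. A defense need not conjugate its input or approximate any prescribed state, so these results do not determine its cost. Our proof does adapt the idea behind Caves's amplifier noise bound [12], and it averages over inputs as in the van Trees inequality [14]. The matching estimator uses standard robust mean estimation [15].

Our construction borrows two further ideas. Random real states look like random complex states when few copies are available [16], which makes reality hard to test [17, 18]. Also, a phase spread around a long ring costs little, as in the twist argument of Lieb, Schultz and Mattis [19]. Hardness of *detecting* an imaginary perturbation does not imply hardness of *classifying* in its presence, and we know of no earlier separation of the latter kind.

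## III. Problems with Projection Defenses

For $0<r<2$, let

$$M_*=\frac{n}{4\lambda(r)}.$$

For small $r$ this is approximately $n/r^2$.

**Theorem 1.** *For every $r\in(0,2)$ and $\eta\in(0,1)$ there are $c,\epsilon_0>0$ and $n_0$ with the following properties.*

*(i) If $n\ge n_0$ and $M\le(1-\eta)M_*$, every $M$-copy defense satisfies*

$$\delta_\Lambda(\epsilon,r)>c\,\epsilon\qquad\text{for all }0<\epsilon\le\epsilon_0 .$$

*This holds even if $\sigma$ is restricted to pure product states.*

*(ii) Given $\lceil(1+\eta)M_*\rceil$ copies of any state within $\epsilon_0$ of some $\rho\in\mathcal S$, two rounds of single-qubit measurements yield the description of an image within distance $r$ of $\rho$. The failure probability tends to zero as $n\to\infty$, uniformly over the input. Preparing that image is a defense with $\delta_\Lambda(\epsilon_0,r)\to0$.*

**Corollary 1.** *For every defense and every $\epsilon$ as in Theorem 1(i), there are a binary single-copy classifier and an image $\rho$ such that:*

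- *one label has confidence above $1/2+c\epsilon/4$ on every image within distance $r$ of $\rho$;*
- *after the defense, the opposite label has confidence above $1/2+c\epsilon/4$ on some pure product state within distance $\epsilon$ of $\rho$.*

Appendices A and B contain the proofs. Part (i) covers every channel, including those that process all the copies coherently. Since $n_0$ does not depend on $\epsilon$, it also covers the regime $\epsilon\sim r^2/n$ of Theorem 3 in [2]. The robustness guaranteed there can be raised to a constant, but even the original guarantee cannot be obtained for all classifiers with fewer than $(1-\eta)M_*$ copies.

The reason is that a defense must follow the real displacements of its input and ignore the imaginary ones. This response is not complex-linear, and its phase-conjugating part adds noise of about $1/(4M)$ on each of the $n$ qubits. The total noise must stay below $\lambda(r)$.

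Theorem 1 has a natural limitation. A user with one task in mind need not restore the state, and could instead train a different classifier on attacked examples. We turn to this possibility next.

## IV. Classifications on a Ring of Images

### A. The Distribution and the Attack

Let $L\ge4$ be even. Arrange $n=LN^2$ pixels in $L$ blocks of size $N\times N$. Choose a label $s\in\{\pm1\}$ and sign vectors $a_1,\dots,a_L\in\{\pm1\}^N$ independently and uniformly, and put $a_{L+1}=a_1$. The image $\rho_{s,a}$ is defined by

$$\sin x_{l,i,j}=v_l(i,j)=\frac{s_l\,a_l(i)\,a_{l+1}(j)}{N},\qquad s_1=\dots=s_{L-1}=1,\quad s_L=s.\tag{2}$$

Each block is a faint plaid whose column pattern is the row pattern of the next block. The label is $s=\operatorname{tr}(v_1\cdots v_L)$. It records whether the ring closes like a cylinder or like a Möbius band.

The attack is the unitary $W$ that applies $\operatorname{diag}\big(1,e^{i(-1)^l\pi/L}\big)$ to every qubit of block $l$. It depends on neither the image nor the classifier.

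### B. Robustness of Arbitrary Classifiers

For a given classifier, let $p_{\rm clean}$ and $p_{\rm attack}$ be the probabilities of returning $s$ from copies of $\rho_{s,a}$ and of $W\rho_{s,a}W^\dagger$, averaged over $s$ and $a$.

**Theorem 2.** *Let $L\ge4$ be even and $N\ge120L$.*

*(i) There is a classifier on $250L$ copies that returns $s$ with probability at least $4/5$ on every $\rho'\in\mathcal S$ with $\|\rho'-\rho_{s,a}\|_1\le1$, for all $s$ and $a$.*

*(ii) For all $s$ and $a$, $\|W\rho_{s,a}W^\dagger-\rho_{s,a}\|_1\le2\pi/\sqrt L$.*

*(iii) Every $M$-copy classifier satisfies*

$$p_{\rm clean}+p_{\rm attack}\le1+3M\sqrt{L/N}.$$

The proof is given in Appendix C.

Given $\epsilon\in(0,1]$, take $L$ to be the least even integer that is at least $4\pi^2/\epsilon^2$. For large $n$, take $N=\lfloor\sqrt{n/L}\rfloor$ and pad with mid-gray pixels. Robustness against pixel attacks of size $1$ then costs $O(1/\epsilon^2)$ copies. Accuracy $2/3$ both with and without the attack $W$, of size at most $\epsilon$, requires

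$$M\ge\tfrac19\sqrt{N/L}=\Omega\big(\epsilon^{3/2}n^{1/4}\big).$$

The classifier in part (iii) may know both the distribution and $W$. The bound therefore covers adversarial training, added noise and arbitrary coherent preprocessing. If such a classifier uses $o(n^{1/4})$ copies and is almost always right on clean data, it is almost always wrong under attack.

The attack size is optimal up to a constant among pure-state attacks. For pure states, $\|\sigma^{\otimes m}-\rho^{\otimes m}\|_1\le\sqrt m\,\|\sigma-\rho\|_1$. The classifier of part (i), with $m=250L$, thus keeps accuracy $2/3$ under all pure-state attacks of size $4/(15\sqrt m)$. A constant-factor increase in the attack size takes the cost from $O(L)$ copies to a power of $n$.

The separation persists for data generated smoothly from a Gaussian latent space, the setting advocated in [2].

**Corollary 2.** *Fix an even $L\ge4$ and $\tau\in(0,1)$, and let $N$ be sufficiently large. There is a generator $g:\mathbb R^{1+LN}\to\mathcal S$ with*

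$$\|g(z)-g(z')\|_1\le(7/\tau)\,|z-z'|$$

*such that the following holds for standard Gaussian $z$ with label $s=\operatorname{sign}z_0$. With probability at least $1-\tau$ over $z$, the classifier of Theorem 2(i) is correct with probability at least $4/5$ on every image within distance $1/2$ of $g(z)$. Parts (ii) and (iii) of Theorem 2 hold with $g(z)$ in place of $\rho_{s,a}$.*

This is proved in Appendix D.

## V. Discussion

Table I collects the results.

| Task | Copies necessary | Copies sufficient |
|---|---|---|
| Classifier-independent defense with loss at most $c\epsilon$ | $(1-\eta)M_*$ | $\lceil(1+\eta)M_*\rceil$ |
| Ring images, pixel attacks of size $1$ | – | $O(1/\epsilon^2)$ |
| Ring images, unconstrained attacks of size $\epsilon$ | $\Omega(\epsilon^{3/2}n^{1/4})$ | $O(n)$ |

*Table I. Copy costs for fixed, sufficiently small $\epsilon$ and large $n$. The last upper bound applies Theorem 1(ii) with $r=1$ and then runs the classifier of Theorem 2(i) on the estimated image.*

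With unlimited copies, in-distribution and unconstrained robustness can be made to agree within a factor of two [2, 3]. With $o(n^{1/4})$ copies, Theorem 2 shows that no constant factor is possible in general. For defenses of the kind proposed in [2], Theorem 1 shows that tomography is asymptotically optimal against small attacks.

We have not determined the worst-case exponent for defenses tailored to one task; our bounds place it between $1/4$ and $1$. We also make no claims about running time. The ring images are constructed for the purpose, and it would be interesting to know whether classifiers trained on natural images rely on similar sign information. Finally, both lower bounds use perturbations in the imaginary directions that the encoding leaves unused, so they do not apply as stated to encodings that fill the Bloch sphere.

## Appendices

Throughout, $X,Y,Z$ are the Pauli matrices and $b=|0\rangle\langle1|=(X+iY)/2$.

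### Appendix A: Proof of Theorem 1(i) and Corollary 1

Let $\delta\ge0$ be the confidence loss with $\sigma$ restricted to pure product states. Put $\lambda=\lambda(r)$ and $\lambda'=\lambda+\epsilon^2/4$. We show that for $n\ge6$, $0<\epsilon\le1$ and every integer $T\ge1$,

$$1-\frac{\lambda'}{T}-\frac{14\sqrt T\,\delta}{\epsilon}-\frac{7\lambda+4\sqrt T}{\sqrt n}\ \le\ 2\sqrt{\frac Mn\,(\lambda'+T\delta)}.\tag{A1}$$

**The attacks.** Let $R(x,y)=e^{-ixY}e^{iyX}$ and $U=\bigotimes_jR(x_j,y_j)$, and set $\sigma=U|0^n\rangle\langle0^n|U^\dagger$. We take $|x_j|\le\pi/4$ and $|y_j|\le\kappa:=\epsilon/(2\sqrt n)$. The fidelity of $\sigma$ with $\rho(x)$ is $\prod_j\cos^2y_j$, so $\|\sigma-\rho(x)\|_1\le2|y|\le\epsilon$.

Let $Q=\sum_jb_j^\dagger b_j$ count the ones in a basis string. Let $\Pi$ project onto $Q\le T$, and put $K_j=b_j\Pi$. Then $\sum_jK_j^\dagger K_j=Q\Pi\le T$. Define the following smooth functions of $(x,y)$:

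$$\omega=U^\dagger\Lambda(\sigma^{\otimes M})U,\qquad f_j=\alpha_j+i\beta_j=\operatorname{tr}(K_j\omega),\qquad \nu=\operatorname{tr}(Q\Pi\,\omega).$$

By Cauchy–Schwarz, $\sum_j|f_j|^2\le\nu\le T$.

**A differential inequality valid for every channel.** Let $D_j=\partial_{x_j}+i\cos(2y_j)\,\partial_{y_j}$. On one qubit,

$$R^\dagger\partial_xR=-i(Y\cos2y+Z\sin2y),\qquad R^\dagger\partial_yR=iX.$$

Thus, for any fixed operator $A$,

$$D_j(UAU^\dagger)=U[G_j,A]U^\dagger,\qquad G_j=-2\cos(2y_j)\,b_j-i\sin(2y_j)\,Z_j .$$

Since $[G_j,|0\rangle\langle0|_j]=2\cos(2y_j)|0\rangle\langle1|_j$, the product rule gives

$$D_j\,\sigma^{\otimes M}=2\sqrt M\cos(2y_j)\,|\Psi\rangle\langle\Psi_j|.$$

Here $|\Psi\rangle=U^{\otimes M}|0^{nM}\rangle$, and $|\Psi_j\rangle=M^{-1/2}U^{\otimes M}\sum_{k=1}^Mb_{j,k}^\dagger|0^{nM}\rangle$ is a unit vector, with $k$ indexing the copies.

Because $\Pi$ is diagonal, $b_jK_j=K_jb_j=0$ and $[Z_j,K_j]=2K_j$. Hence $[G_j,K_j]=-2i\sin(2y_j)K_j$. Let $V$ be a Stinespring isometry of $\Lambda$. Differentiating $f_j=\operatorname{tr}[UK_jU^\dagger\Lambda(\sigma^{\otimes M})]$ yields

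$$(D_j+2i\sin2y_j)f_j=2\sqrt M\cos(2y_j)\,\langle\Psi_j|V^\dagger(UK_jU^\dagger\otimes I)V|\Psi\rangle .$$

The matrix element has modulus at most $\operatorname{tr}(K_j^\dagger K_j\omega)^{1/2}$. We take real parts, sum over $j$ and apply Cauchy–Schwarz:

$$\sum_j\big(\partial_{x_j}\alpha_j-\cos(2y_j)\,\partial_{y_j}\beta_j-2\sin(2y_j)\,\beta_j\big)\le2\sqrt{nM\nu}.\tag{A2}$$

**Averaging.** The density $h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$ vanishes at the endpoints. With $S_h(t)=(\pi/h)\tan(\pi t/2h)$, it satisfies

$$\mathbb E\,\varphi'=\mathbb E\,S_h\varphi\quad\text{for smooth }\varphi,\qquad \mathbb E\,S_h^2=\pi^2/h^2 .$$

Draw all coordinates independently from this density, with $h=\pi/4$ for the $x_j$ and $h=\kappa$ for the $y_j$. Then

$$\Big|\mathbb E\sum_j\partial_{x_j}\alpha_j\Big|=\Big|\mathbb E\sum_jS_{\pi/4}(x_j)\,\alpha_j\Big|\le4\sqrt{nT}.$$

Integrating the $y$-derivatives in (A2) by parts gives

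$$-\mathbb E\sum_jw_j\beta_j\le2\sqrt{nM\,\mathbb E\nu}+4\sqrt{nT},\qquad w_j=S_\kappa(y_j)\cos2y_j+4\sin2y_j .\tag{A3}$$

Put $t_j=\tfrac12w_j\sin2y_j$. Since $w_j$ has the sign of $y_j$, we have $0\le t_j\le\kappa|w|$. Moreover,

$$\mathbb E\,t_j=\mathbb E\,(\cos4y_j+2\sin^22y_j)=1,\qquad \mathbb E|w|\le\sqrt n\,(\pi/\kappa+8\kappa)\le7n/\epsilon.\tag{A4}$$

**Values on nearby images.** Fix $(x,y)$. Let $\rho(x')$ be within $r$ of $\rho(x)$, and put $\Delta=x'-x$, so that $|\Delta|^2\le\lambda$ by (1). In the product state $\omega'=U^\dagger\rho(x')U$, qubit $j$ has the vector

$$(\cos y_j\cos\Delta_j-i\sin y_j\sin\Delta_j)|0\rangle+(\cos y_j\sin\Delta_j-i\sin y_j\cos\Delta_j)|1\rangle .$$

It reads $1$ with probability at most $\Delta_j^2+y_j^2$, so $\operatorname{tr}(Q\Pi\omega')\le\operatorname{tr}(Q\omega')\le\lambda'$. Also,

$$\operatorname{Im}\operatorname{tr}(K_j\omega')=-\tfrac12\,q_j\sin2y_j\cos2\Delta_j ,$$

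where $q_j$ is the probability that at most $T-1$ of the other qubits read $1$. Markov's inequality gives $q_j\ge1-\lambda'/T$, and therefore $q_j\cos2\Delta_j\ge1-\lambda'/T-2\Delta_j^2$.

Consider the Hermitian operator $A=-\sum_jw_j(K_j-K_j^\dagger)/(2i)$. By Cauchy–Schwarz, $\|A\|\le\sqrt T|w|$. The preceding formulas show that

$$\operatorname{tr}(A\omega')\ge(1-\lambda'/T)\sum_jt_j-2\lambda\kappa|w| .$$

**Values on the output.** Apply Definition 1 to the two POVM elements

$$\tfrac12\,U\big(I+A/(\sqrt T|w|)\big)U^\dagger\qquad\text{and}\qquad U(I-Q\Pi/T)U^\dagger .$$

For almost every $(x,y)$ this gives

$$-\sum_jw_j\beta_j=\operatorname{tr}(A\omega)\ge(1-\lambda'/T)\sum_jt_j-(2\lambda\kappa+2\sqrt T\delta)|w|,\qquad \nu\le\lambda'+T\delta .$$

Substituting these bounds and (A4) into (A3), and dividing by $n$, proves (A1).

**Choice of constants.** Take $T=\lceil20(\lambda+1)/\eta\rceil$ and $c=\eta/(280\sqrt T)$. Choose $n_0\ge6$ and $\epsilon_0\le1$ so that

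$$(7\lambda+4\sqrt T)/\sqrt{n_0}\le\eta/20,\qquad \epsilon_0^2/4+Tc\,\epsilon_0\le\eta\lambda/2 .$$

Suppose that $\delta\le c\epsilon$. The left side of (A1) is then at least $1-3\eta/20$. For $M\le(1-\eta)M_*$, the right side is at most $\sqrt{(1-\eta)(1+\eta/2)}\le1-\eta/4$. This contradiction proves Theorem 1(i).

For the corollary, take $E,\rho,\sigma$ for which the two terms $p_1,p_2$ in Definition 1 satisfy $p_1-p_2>c\epsilon$. Put $E'=\tfrac12\big(I+E-\tfrac{p_1+p_2}{2}I\big)$. Then $0\le E'\le I$, and the POVM $\{E',I-E'\}$ has the stated confidences. ∎

### Appendix B: Proof of Theorem 1(ii)

Let $\|\sigma-\rho(x)\|_1\le\epsilon$, where $\epsilon\le1/20$ is a fixed constant to be chosen. Implied constants depend only on $r$.

**First round.** Measure $X$ on every qubit of $\lceil\sqrt n\rceil$ copies, and $Z$ on as many further copies. The means of these observables are within $\epsilon$ of $\sin2x_j$ and $\cos2x_j$. By Hoeffding's inequality and a union bound, all $2n$ empirical means are within $2\epsilon$ of these values with probability $1-o(1)$. We condition on outcomes for which this holds.

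Choose $\tilde x_j\in[-\pi/4,\pi/4]$ so that $(\sin2\tilde x_j,\cos2\tilde x_j)$ is closest to the empirical pair. Then $2|\sin(\tilde x_j-x_j)|\le4\sqrt2\,\epsilon$, so $|\tilde x_j-x_j|\le5\epsilon$.

**Second round.** On each of the remaining $M'=(1+\eta-o(1))M_*$ copies, measure $X\cos2\tilde x_j-Z\sin2\tilde x_j$ on qubit $j$. The outcomes form an $M'\times n$ array of signs.

If the input were $\rho(x)$, all entries would be independent, and column $j$ would have mean $\mu_j=\sin2(x_j-\tilde x_j)$. Call this the clean array, and let $\bar\mu$ be its mean row. The law of an observed row is within total variation distance $\epsilon/2$ of the law of a clean row. We couple the rows independently. With probability $1-o(1)$, the following three statements hold.

1. The observed and clean arrays differ in at most $\epsilon M'$ rows.
2. $|\bar\mu-\mu|^2\le n/M'+o(1)$.
3. The empirical covariance matrix of the clean rows has operator norm at most a constant $C=C(r)$.

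The first is Hoeffding's inequality. The second is Chebyshev's inequality for a sum of $n$ independent terms, each with mean at most $1/M'$ and variance $O(1/M'^2)$. For the third we use [20, Theorem 4.4.5]: an $M'\times n$ matrix with independent centered entries bounded by $2$ has operator norm $O(\sqrt{M'}+\sqrt n)$, except with probability $2e^{-n}$. The claim follows because $n/M'\le4\lambda(r)$ for large $n$.

**Estimation.** Search for any sign array that differs from the observed one in at most $\epsilon M'$ rows and has empirical covariance of norm at most $C$. The clean array qualifies. Let $\hat\mu$ be the mean row of the array found. (If there is none, output any image.)

The array found and the clean array share at least $(1-2\epsilon)M'$ rows. In either array, Cauchy–Schwarz shows that the centered rows outside the shared set sum to a vector of norm at most $\sqrt{2\epsilon C}\,M'$. Both means are therefore within $\sqrt{2\epsilon C}/(1-2\epsilon)$ of the mean of the shared rows. Hence

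$$|\hat\mu-\mu|\le\sqrt{n/M'}+O(\sqrt\epsilon)+o(1).$$

Clip each $\hat\mu_j$ to $[-10\epsilon,10\epsilon]$, set $\hat x_j=\tilde x_j+\tfrac12\arcsin\hat\mu_j$, and clip $\hat x_j$ to $[-\pi/4,\pi/4]$. The true values lie in these intervals, so clipping cannot increase the errors. Thus $|\hat x_j-x_j|$ is $O(\epsilon)$, and it is also at most $\tfrac12(1+O(\epsilon^2))|\hat\mu_j-\mu_j|$. It follows that

$$-\ln\prod_j\cos^2(\hat x_j-x_j)\le\frac{1+O(\epsilon^2)}4\,|\hat\mu-\mu|^2\le\frac{\lambda(r)}{1+\eta}+O(\sqrt\epsilon)+o(1).$$

For sufficiently small $\epsilon$ and large $n$, this is less than $\lambda(r)$, which means $\|\rho(\hat x)-\rho(x)\|_1\le r$. We decrease $\epsilon_0$ accordingly. The confidence loss of preparing $\rho(\hat x)$ is at most the failure probability. ∎

### Appendix C: Proof of Theorem 2

**Part (i): the classifier.** Let $m=250L$. Let $Q_l$ count the ones in block $l$ across all $m$ copies. For a pixel $p=(i,j)$ of this block, define

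$$K_{l,p}=\Big(\sum_{k=1}^mb_{l,p,k}\Big)(mQ_l)^{-1/2},$$

where the inverse square root is taken to be zero on the kernel of $Q_l$. The inequality $(\sum_kb_k)^\dagger(\sum_kb_k)\le m\sum_kb_k^\dagger b_k$ gives $\sum_pK_{l,p}^\dagger K_{l,p}\le I$. Hence

$$\mathcal K_l=\sum_{i,j}|i\rangle_l|j\rangle_{l+1}\otimes K_{l,(i,j)}$$

is a contraction. It appends two auxiliary $N$-dimensional registers, numbered $l$ and $l+1$ modulo $L$.

Let $\mathcal K_{\rm odd}$ apply $\mathcal K_l$ to every odd block and the identity to the others. Define $\mathcal K_{\rm even}$ likewise. Since $L$ is even, each of them appends every one of the $L$ auxiliary registers exactly once. Therefore

$$V=\mathcal K_{\rm even}^\dagger\mathcal K_{\rm odd}=\sum_{i_1,\dots,i_L}\ \prod_{l\ \rm odd}K_{l,(i_l,i_{l+1})}\prod_{l\ \rm even}K_{l,(i_l,i_{l+1})}^\dagger$$

has norm at most $1$. The classifier is the POVM

$$E_\pm=\tfrac12I\pm\tfrac14(V+V^\dagger).$$

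**Part (i): one block.** Let $\rho(x')$ be within distance $1$ of $\rho_{s,a}$. Write $v_l'(p)=\sin x'_{l,p}$, $e_l=|v_l'-v_l|$ and $w_l=|v_l'|$. By (1),

$$\sum_le_l^2\le\ln(4/3)<0.29.$$

Since $|v_l|=1$, it follows that $0.2\le w_l^2\le2.4$.

Let $B_l(p)$ be the expectation of $K_{l,p}$ in $\rho(x')^{\otimes m}$. Then $|B_l|\le1$, because $\mathcal K_l$ is a contraction. By symmetry among the copies,

$$B_l(p)=\sqrt m\,\sin x'_{l,p}\cos x'_{l,p}\ \mathbb E\,(1+Q')^{-1/2}.$$

Here $Q'$ counts the ones in block $l$, omitting pixel $p$ of the first copy. It is a sum of independent Bernoulli variables with mean in $[\mu-1,\mu]$, where $\mu=mw_l^2\ge50L$. We have

$$\mathbb E\,(1+Q')^{-1}=\int_0^1\mathbb E\,t^{Q'}dt\le\int_0^1e^{-(\mu-1)(1-t)}dt\le\frac1{\mu-1}.$$

Together with Jensen's inequality, this gives

$$(\mu+1)^{-1/2}\le\mathbb E\,(1+Q')^{-1/2}\le(\mu-1)^{-1/2}.$$

So $\sqrt\mu\,\mathbb E(1+Q')^{-1/2}$ is within $1/\mu$ of $1$. Using $0\le1-\cos x'_{l,p}\le v_l'(p)^2$, we obtain

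$$\Big|B_l(p)-\frac{v_l'(p)}{w_l}\Big|\le\frac{|v_l'(p)|}{w_l}\Big(\frac1\mu+v_l'(p)^2\Big).$$

Next, $\langle v_l',v_l\rangle/w_l=(w_l^2+1-e_l^2)/(2w_l)\ge\sqrt{1-e_l^2}$. Since $|v_l(p)|=1/N$ and $\sum_p|v_l'(p)|^3\le w_l^3$, we conclude that

$$\langle B_l,v_l\rangle\ge\sqrt{1-e_l^2}-\frac1\mu-\frac{w_l^2}N\ge\sqrt{1-e_l^2}-\frac1{25L}>0.\tag{C1}$$

**Part (i): the ring.** Regard $P_{\rm odd}=\bigotimes_{l\ \rm odd}B_l$ and $P_{\rm even}=\bigotimes_{l\ \rm even}B_l$ as vectors indexed by $(i_1,\dots,i_L)$. They are real and have norm at most $1$. The input is a product across blocks, so the expectation of $V$ is $\langle P_{\rm odd},P_{\rm even}\rangle$.

The overlaps of $P_{\rm odd}$ and $sP_{\rm even}$ with the unit vector $\bigotimes_l(a_l/\sqrt N)$ are

$$p_1=\prod_{l\ \rm odd}\langle B_l,v_l\rangle,\qquad p_2=\prod_{l\ \rm even}\langle B_l,v_l\rangle .$$

Splitting off the components along this unit vector gives

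$$s\langle P_{\rm odd},P_{\rm even}\rangle\ge p_1p_2-\sqrt{(1-p_1^2)(1-p_2^2)}\ge2p_1p_2-1 .$$

The classifier therefore returns $s$ with probability at least $p_1p_2$. By (C1),

$$p_1p_2\ge\prod_l\sqrt{1-e_l^2}-\frac1{25}\ge\sqrt{0.71}-0.04>\frac45 .$$

**Part (ii).** Suppose a qubit reads $1$ with probability $q\le N^{-2}$. Its fidelity with its image under $\operatorname{diag}(1,e^{\pm i\pi/L})$ is

$$1-4q(1-q)\sin^2(\pi/2L)\ge1-\pi^2/(NL)^2 .$$

Over $LN^2$ qubits, the infidelity is at most $\pi^2/L$. The trace norm is thus at most $2\pi/\sqrt L$.

**Part (iii).** Let $\Omega_s=\mathbb E_a\,\rho_{s,a}^{\otimes M}$ and $\Omega_s'=W^{\otimes M}\Omega_sW^{\dagger\otimes M}$. We show that $\Omega_s'$ is close to $\Omega_{-s}$.

Consider a basis string $e$ of the $nM$ qubits. Let $k_l(e)$ count its ones in block $l$. Say that a one at pixel $(l,i,j)$, in any copy, *uses* the signs $a_l(i)$ and $a_{l+1}(j)$. Let $d_{l,i}(e)$ be the number of uses of $a_l(i)$. Then

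$$\sum_id_{l,i}(e)=k_{l-1}(e)+k_l(e).\tag{C2}$$

By (2), the amplitude of $e$ is a number independent of $s$ and $a$, multiplied by

$$s^{k_L(e)}\prod_{l,i}a_l(i)^{d_{l,i}(e)}.$$

Let $\Pi$ project onto the strings in which no sign is used more than once. For two such strings, averaging over $a$ makes $\langle e|\Omega_s|e'\rangle$ vanish unless $d_{l,i}(e)=d_{l,i}(e')$ for all $l,i$. In that case, (C2) forces

$$k_l(e)-k_l(e')=(-1)^lt\quad\text{for all }l,\qquad t=k_L(e)-k_L(e').$$

The attack multiplies this matrix element by

$$\exp\Big(\frac{i\pi}L\sum_l(-1)^l(-1)^lt\Big)=(-1)^t .$$

Replacing $s$ by $-s$ multiplies it by the same factor. Hence

$$\Pi\,\Omega_s'\,\Pi=\Pi\,\Omega_{-s}\,\Pi .\tag{C3}$$

Each of the $LN$ signs can be used by $2NM$ qubits. For fixed $s$ and $a$, with or without the attack, these qubits read $1$ independently, each with probability at most $N^{-2}$. The weight outside $\Pi$ is therefore at most

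$$\gamma=LN\binom{2NM}2N^{-4}\le\frac{2LM^2}N .$$

A pure state $\psi$ with weight at most $\gamma$ outside $\Pi$ satisfies $\|\psi-\Pi\psi\Pi\|_1\le2\sqrt\gamma$. Convexity and (C3) now give

$$\tfrac12\|\Omega_s'-\Omega_{-s}\|_1\le2\sqrt\gamma\le3M\sqrt{L/N}.$$

For any POVM $\{E_+,E_-\}$ on $M$ copies, it follows that

$$p_{\rm attack}=\tfrac12\sum_s\operatorname{tr}(E_s\Omega_s')\le\tfrac12\sum_s\operatorname{tr}(E_s\Omega_{-s})+3M\sqrt{L/N}=1-p_{\rm clean}+3M\sqrt{L/N}.\qquad∎$$

### Appendix D: Proof of Corollary 2

Write $z=(z_0,(z_{l,i}))$, and let $[t]$ denote $t$ clipped to $[-1,1]$. Define $g(z)$ by (2), with $[z_0/\tau]$ in place of $s$ and $[\sqrt N z_{l,i}/\tau]$ in place of $a_l(i)$.

When $z$ changes by $\Delta z$, block $l$ changes by

$$|\Delta v_l|\le\big(\mathbf 1_{l=L}|\Delta z_0|+|\Delta z_{l,\cdot}|+|\Delta z_{l+1,\cdot}|\big)/\tau .$$

Thus $|\Delta v|\le3|\Delta z|/\tau$. The arcsine has Lipschitz constant below $7/6$ on $[-1/N,1/N]$, so (1) gives the stated Lipschitz bound.

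Let $s$ and $a$ now denote the signs of the coordinates of $z$. We have $|z_0|\ge\tau$ with probability at least $1-0.8\tau$. On this event, each amplitude $v_l(i,j)$ differs from that of $\rho_{s,a}$ with probability at most $2\tau/\sqrt N$, and by at most $1/N$. The expected squared distance between the two amplitude arrays is therefore at most $2L\tau/\sqrt N$.

By Markov's inequality and (1), for large $N$ we have $\|g(z)-\rho_{s,a}\|_1\le1/2$ with probability at least $1-\tau$. The first claim follows from the triangle inequality and Theorem 2(i).

Finally, condition on the absolute values of all coordinates of $z$. The signs remain independent and uniform. Each amplitude equals the sign in (2) times a fixed magnitude of at most $1/N$. The proofs of parts (ii) and (iii) use only these facts, so they apply conditionally. Averaging completes the proof. ∎
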